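# Linear Speedup and Herding in Asynchronous Support Sharing for Sparse Recovery with Small Batches

Claude

*Autonomous unpublished manuscript*

Some asynchronous parallel methods for sparse recovery run stochastic iterative hard thresholding (StoIHT) on every node and share only support estimates. We quantify the benefit of this sharing for noiseless measurements of an $s$-sparse signal by a fixed $m\times N$ random sign matrix. We assume that $s\to\infty$ and $s^2\log N\ll m=N^{o(1)}$, that batches have $2\rho s\log N$ random rows with $\rho<1$, and that the step size $\gamma$ is a small constant. On signals of constant magnitude, one node needs $N^{E+o(1)}$ iterations, where $E=(1-\sqrt{\rho-\gamma^2})^2$. Up to factors $N^{o(1)}$, the tally method of Needell and Woolf has linear speedup on as many as $N^{(2-O(\sqrt\gamma))\gamma}$ nodes. Over a wide range of larger networks, bounded delays can limit its speedup to $N^{2\gamma}$, because wrong indices keep themselves in the tally. A modified rule, which shares $s$ indices in total, has linear speedup throughout this range. Sharing values instead cannot improve its exponent by more than $O(\gamma^2)$.

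## I. Introduction

Compressed sensing recovers a sparse signal from few linear measurements [1, 2]. Iterative hard thresholding (IHT) [3] is among the simplest recovery methods, and its stochastic version StoIHT [4] reads only a batch of the measurements in each iteration. Parallel methods usually exchange numerical values, either synchronously [5] or asynchronously [6].

Needell and Woolf [7] proposed to exchange only supports. Each node runs StoIHT, votes for its $s$ largest entries, and also keeps the $s$ indices with the most votes in a shared *tally*. A Bayesian version appears in [8]. Haddock, Needell, Zaeemzadeh and Rahnavard [9] proved that keeping extra indices preserves the guarantee for IHT. They also gave a better error bound when the extra indices are assumed to lie in the support with a fixed probability. They left open the analysis of the parallel methods themselves, where the shared indices are produced by the same nodes that use them.

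In this paper we carry out that analysis for the tally method with small random batches. The setting is that of the abstract, and the dynamic range of the signal is at most $\exp(N^{o(1)})$. Ignoring factors $N^{o(1)}$, we prove the following for $P$ nodes.

- If nodes post an index only when its entry is large relative to their residual, they need $N^E+P$ iterations in total. This holds for any node speeds fixed in advance, with bounded delays in seeing a post (Theorem 1).
- With bounded delays and speed ratios, the original tally on polynomially many nodes needs at most $N^E/\min\{P,N^{\kappa_-}\}$ rounds, where $\kappa_-=(2-O(\sqrt\gamma))\gamma$ (Theorem 2).
- For signals of constant magnitude and $P$ polynomially below $N^{(1-\sqrt\rho)^2}$, any rule that shares previously selected indices needs $N^E$ iterations in total. Even with shared values and arbitrary step sizes, $N^{(1-\sqrt\rho)^2}$ are needed (Theorem 3).
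- For the same signals and $P$ polynomially between $N^{\gamma(2-\gamma)}$ and $N^{(1-\sqrt\rho)^2}$, a large constant delay limits the tally's speedup to about $N^{\gamma(2-\gamma)}$ (Theorem 4).

We call the last effect *herding*. A wrong index in the tally is kept by every node, so it accumulates noise and attracts more votes.

Earlier analyses of StoIHT rely on restricted smoothness of the batches [4] or on a lower bound for the batch size [10]. Voting on supports has been studied when nodes hold separate data [11–15]. The closest results are those of Amiraz, Krauthgamer and Nadler [13, 14], where an exponent of the form $(1-\sqrt\rho)^2$ governs the number of voting machines. Our exponent comes from the same Gaussian tail estimate. Their schemes are synchronous, and their guarantees rest on no wrong index being accepted. Here wrong indices are kept all the time and affect later votes.

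The polynomial running times are a feature of small batches. For $\rho>1$ and small $\gamma$, a single node already finishes in $N^{o(1)}$ iterations.

## II. Notation

We observe $\boldsymbol y=A\boldsymbol x$, where $A\in\{-1,1\}^{m\times N}$ has independent uniform entries and rows $A_1,\dots,A_m$. Limits are taken as $N\to\infty$ with

$$s\to\infty,\qquad \frac{m}{s^2\log N}\to\infty,\qquad m=N^{o(1)}.$$

The target accuracy $\epsilon$ satisfies $\log(1/\epsilon)=N^{o(1)}$. The signal $\boldsymbol x$ has exactly $s$ nonzero entries, each of magnitude at least $\epsilon\|\boldsymbol x\|$, where $\|\cdot\|$ is the Euclidean norm. Indices in $\mathrm{supp}(\boldsymbol x)$ are *true* and the others are *false*. We write $\mathrm{supp}_s(\boldsymbol v)$ for the indices of the $s$ largest entries of $\boldsymbol v$ in magnitude, with ties broken by a fixed rule.

Fix $\rho\in(0,1)$ and let $\ell=2\rho s\log N$. Rounding $\ell$ affects only $o(1)$ terms. There are $P\le N$ nodes, each of which starts from $\boldsymbol x^{(0)}=\boldsymbol 0$ and performs at most $N$ iterations. In its $n$th iteration a node reads a set $T^{(n)}$ of at most $s$ shared indices. It then draws a batch $B$ of $\ell$ rows uniformly with replacement and computes

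$$\begin{aligned}
\boldsymbol b^{(n)}&=\boldsymbol x^{(n-1)}+\frac\gamma\ell\sum_{k\in B}\big(y_k-\langle A_k,\boldsymbol x^{(n-1)}\rangle\big)A_k,\\
\Gamma^{(n)}&=\mathrm{supp}_s(\boldsymbol b^{(n)}),\qquad \boldsymbol x^{(n)}=\boldsymbol b^{(n)}_{\Gamma^{(n)}\cup T^{(n)}}.
\end{aligned}\tag{1}$$

Indices in $\Gamma^{(n)}$ are *selected*, those in $\Gamma^{(n)}\cup T^{(n)}$ are *kept*, and the rest are *dropped*. Serial StoIHT is the case $P=1$, $T^{(n)}=\emptyset$. We study two sharing rules.

*Tally rule* [7]. A node whose latest iteration is its $n$th gives a vote of weight $n$ to each index of $\Gamma^{(n)}$. The shared vector $\boldsymbol\phi$ holds the total weights. Nodes read $T=\mathrm{supp}_s(\boldsymbol\phi)$, with $T=\emptyset$ while $\boldsymbol\phi=\boldsymbol 0$.

*Posting rule.* Each node maintains $R_0=0$ and

$$R_n=\max\Big\{(1-\gamma/2)R_{n-1},\ \Big(\frac1\ell\sum_{k\in B}(y_k-\langle A_k,\boldsymbol x^{(n-1)}\rangle)^2\Big)^{1/2}\Big\}.$$

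It posts every $j$ with $|b_j^{(n)}|\ge R_n/(20\sqrt s)$ to a shared set with room for $s$ indices. Then $T$ is the part of this set that the node has seen.

A *schedule* orders the iterations of all nodes and specifies their delays. It is fixed in advance, and the *past* of an iteration consists of all earlier iterations. A schedule is *$\tau$-regular* if it is divided into rounds so that

- each node iterates at most once per round and at least once in any $\tau$ consecutive rounds;
- each iteration reads the shared memory as it stood at the end of one of the $\tau$ preceding rounds.

The step size $\gamma>0$ is a constant, sufficiently small in terms of $\rho$. We set

$$\lambda=\frac\gamma{\sqrt\rho},\quad \mu=\sqrt{\rho-\gamma^2},\quad \Lambda=\frac\gamma\mu=\frac{\lambda}{\sqrt{1-\lambda^2}},\quad E=(1-\mu)^2,$$

$$\eta=12\sqrt{\gamma/\rho},\quad \kappa=\gamma(2-\gamma),\quad \kappa_-=\kappa(1-19\eta)^2,\quad L=\lceil\log N\rceil .$$

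In particular we assume $\eta\le\sqrt\rho/100$. Let $K\ge4/\gamma$ be a constant integer with $(1-\gamma)^K\le\eta/6$.

The residual $\boldsymbol r^{(n)}=\boldsymbol x-\boldsymbol x^{(n)}$ is $3s$-sparse. For a unit vector $\boldsymbol u$ and a batch $B$, put

$$\zeta_j=\frac1{\sqrt{2\ell\log N}}\sum_{k\in B}\big(A_{kj}\langle A_k,\boldsymbol u\rangle-u_j\big).$$

Let $\zeta_j^{(n)}$ be this quantity in iteration $n$, with $\boldsymbol u=\boldsymbol r^{(n-1)}/\|\boldsymbol r^{(n-1)}\|$. If the residual vanishes, any $3s$-sparse unit vector will do. Then (1) reads

$$x_j-b_j^{(n)}=(1-\gamma)r_j^{(n-1)}-h_n\zeta_j^{(n)},\qquad h_n=\frac{\lambda\|\boldsymbol r^{(n-1)}\|}{\sqrt s}.\tag{2}$$

Finally, $f_n$ denotes the largest magnitude of a false entry of $\boldsymbol b^{(n)}$, with $f_0=0$.

## III. Behavior of a Single Node

We first show that the batch noise has Gaussian large deviations. We use the Gärtner–Ellis theorem [16] in this form: if $\mathbb E N^{2\theta Z}=N^{v\theta^2+o(1)}$ for every real $\theta$, with $v>0$, then $\mathbb P(Z\ge z)\ge N^{-z^2/v-o(1)}$ for $z\ge0$.

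**Lemma 1.** *With probability $1-o(1)$, the matrix $A$ has the following properties, uniformly over $3s$-sparse unit vectors $\boldsymbol u$, indices $i\ne j$ and $z,w\in[0,2]$. The probabilities below refer to the batch.*

*(a) For bounded $\theta\ge0$, $\mathbb EN^{2\theta|\zeta_j|}\le N^{\theta^2+\theta\cdot o(1)}$. Hence $\mathbb P(|\zeta_j|\ge z)\le N^{-z^2+o(1)}$.*

*(b) If $|u_i|\le s^{-1/4}$, then $\mathbb P(\zeta_i\ge z)\ge N^{-z^2-o(1)}$ and $\mathbb P(|\zeta_i|\ge z,\ |\zeta_j|\ge w)\le N^{-z^2-w^2+o(1)}$.*

*(c) With probability at least $1-N^{-3}$, we have $\sum_{k\in B}\langle A_k,\boldsymbol u\rangle^2=(1+o(1))\ell$, and at least $4s$ indices satisfy $|\zeta_j|\ge1-o(1)$.*

*Proof.* By Hoeffding's inequality, every entrywise product of two or four distinct columns has average $O(\sqrt{\log N/m})=o(1/s)$. Let $k$ be a uniform row and put $X_j=A_{kj}\langle A_k,\boldsymbol u\rangle-u_j$. Since $\|\boldsymbol u\|_1^2\le3s$, expanding gives $\mathbb E\langle A_k,\boldsymbol u\rangle^2=1+o(1)$ and

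$$\mathbb EX_j=o(s^{-1/2}),\qquad \mathbb EX_j^2=1-u_j^2+o(1),\qquad \mathbb EX_iX_j=u_iu_j+o(1).$$

Call row $k$ *heavy* if $|\langle A_k,\boldsymbol u\rangle|>s^{1/4}$, and *light* otherwise. At most $2m/\sqrt s$ rows are heavy. An $n_1\times n_2$ random sign matrix has norm $O(\sqrt{n_1}+\sqrt{n_2}+t)$ except with probability $2e^{-t^2}$ [17, Theorem 4.4.5]. By a union bound, every submatrix of $A$ with at most $2m/\sqrt s$ rows and $3s$ columns has squared norm $O(ms^{-1/2}\log s+s\log N)=o(m)$. So heavy rows contribute $o(1)$ to $\mathbb E\langle A_k,\boldsymbol u\rangle^2$.

Let $Y=\theta X_i+\theta'X_j$ with $\theta,\theta'$ bounded. Then $Y/\sqrt s$ is bounded on all rows and is $o(1)$ on light rows. Taylor expansion gives

$$\mathbb EN^{2\theta\zeta_i+2\theta'\zeta_j}=\big(\mathbb Ee^{Y/\sqrt{\rho s}}\big)^\ell=N^{\mathbb EY^2+o(1)}.$$

Part (b) follows from the Gärtner–Ellis theorem and Chernoff's bound. Also $\mathbb EN^{2\theta|\zeta_j|}\le N^{\theta^2+\xi^2}$ for some $\xi=o(1)$. This proves (a) for $\theta\ge\xi$. For smaller $\theta$, Jensen's inequality gives the bound $N^{2\theta\xi}$.

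For (c), Chernoff's bound gives the following except with probability $N^{-\omega(1)}$:

- light draws contribute $(1+o(1))\ell$ to $\sum_{k\in B}\langle A_k,\boldsymbol u\rangle^2$;
- heavy draws contribute $o(\ell)$;
- at most $\log N$ draws repeat an earlier draw, since $\ell^2/m=o(\log N)$.

Let $v_k$ be $\langle A_k,\boldsymbol u\rangle$ times the multiplicity of $k$ in $B$. Then $\boldsymbol v\in[-m,m]^m$. Its entries at light rows drawn once are at most $s^{1/4}$ in magnitude, and their squares sum to $(1+o(1))\ell$.

Now fix $\xi>0$ and a deterministic $\boldsymbol v$ that has a set of entries of magnitude at most $s^{1/4}$ whose squares sum to $(1\pm\xi)\ell$. Apply the Gärtner–Ellis theorem to these entries, and use symmetry for the others. Each column of $A$ independently satisfies

$$(A^T\boldsymbol v)_j\ge(1-\xi)\sqrt{2\ell\log N}$$

with probability at least $N^{-1+\xi-o(1)}$. So at least $7s$ columns do, except with probability $\exp(-N^{\xi/2})$. The grid of mesh $1/m$ in $[-m,m]^m$ has $\exp(N^{o(1)})$ points, and rounding $\boldsymbol v$ toward zero on this grid changes $(A^T\boldsymbol v)_j$ by at most $1$. Thus the conclusion holds for all such $\boldsymbol v$ at once. Off the support of $\boldsymbol u$ we have $\zeta_j=(A^T\boldsymbol v)_j/\sqrt{2\ell\log N}$. Letting $\xi\to0$ slowly proves (c). ☐

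From now on $A$ is any matrix with these properties. "With high probability" means with probability $1-o(1)$ over the batches, for each signal and schedule. After relabeling columns and changing their signs, we assume $x_1\ge\dots\ge x_s>0$.

Let $\delta\to0$ so slowly that $\delta^2$ dominates the $o(1)$ terms of Lemma 1 and $N^{\delta^2}\ge(sL)^{100}$. An iteration is *calm* if

- $|\zeta_j^{(n)}|\le\delta$ for all $j\in\mathrm{supp}(\boldsymbol x)\cup\mathrm{supp}(\boldsymbol x^{(n-1)})\cup T^{(n)}$, and
- $|\zeta_j^{(n)}|\le1+\delta$ for all $j$.

It is *calm off $i$* if these bounds hold for all $j\ne i$. Conditionally on the past, Lemma 1 and a union bound give

$$\mathbb P(\text{not calm})\le N^{-\delta^2/2},\qquad \mathbb P(\zeta_i^{(n)}\ge z,\ \text{calm off }i)\ge N^{-z^2-o(1)},\tag{3}$$

where the second bound requires $|u_i|\le s^{-1/4}$.

For fixed summable weights $w_k\ge0$ and fixed $v>0$, iterating Lemma 1(a) gives

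$$\mathbb P\Big(\sum_{k\geq0} w_k|\zeta_j^{(n-k)}|\ge v\Big)\le p:=N^{-v^2/\sum_kw_k^2+o(1)}.\tag{4}$$

The same computation bounds by $p^q$ the probability that $q$ given nodes have this event at prescribed iterations. So at most $6Pp+L^2$ nodes have it, except with probability $N^{-\omega(1)}$.

By Lemma 1(c), (3) and (4), the following event $\mathcal G$ has high probability. On every node and in every iteration:

- **(G1)** The conclusions of Lemma 1(c) hold. In particular, every selected $j$ has $|b_j^{(n)}|\ge(1-o(1))h_n$.
- **(G2)** $\sum_k(1-\gamma/2)^k|\zeta_j^{(n-k)}|\le3/\sqrt\gamma$ for all $j$.
- **(G3)** Any $L^3$ consecutive iterations contain $L$ consecutive calm ones.

The second statement in (G1) holds because $b_j^{(n)}=h_n\zeta_j^{(n)}$ for all but $3s$ indices.

The next lemma shows that progress is never lost, whatever the shared indices are.

**Lemma 2.** *Assume $\mathcal G$. Suppose that $\|\boldsymbol r^{(n_0)}\|_\infty\le3a/2$ and that the false entries of $\boldsymbol x^{(n_0)}$ are at most $2\eta a$ in magnitude. Then the following hold for $n_0\le n'<n$.*

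*(a) $f_n\le3\eta a$.*

*(b) $|r_j^{(n)}|\le|r_j^{(n')}|+5\eta a$ for all $j$. Hence $\|\boldsymbol r^{(n)}\|_\infty\le2a$ and $h_{n+1}\le h_{n'+1}+9\eta\lambda a$.*

*(c) If $x_j$ and $x_j^{(n')}$ both exceed $4\eta a$, then $j\in\Gamma^{(n)}$ and $b_j^{(n)}\ge\min\{x_j,x_j^{(n')}\}-\eta a$.*

*Proof.* We use induction on $n$. The earlier residuals have entries at most $2a$, so $h\le4\lambda a$ in iterations $n_0+1,\dots,n$. If $j$ is kept in iterations $n'+1,\dots,n-1$, then (2) and (G2) give

$$\big|x_j-b_j^{(n)}-(1-\gamma)^{n-n'}r_j^{(n')}\big|\le\eta a.\tag{5}$$

For false $j$, apply (5) from $n_0$ or from the last time $j$ was dropped. This proves (a), and (b) for false indices.

There are only $s$ true indices, so a true $j$ with $|b_j^{(n)}|>f_n$ is selected. Together with (5), this proves (c).

If a true $j$ is not dropped after $n'$, then (5) gives (b). Otherwise, at its first drop $|b_j|\le3\eta a$, so $x_j\le|r_j^{(n')}|+4\eta a$ by (5). After its last drop, (5) gives $|r_j^{(n)}|\le x_j+\eta a$. The bound on $h$ follows because $\boldsymbol r^{(n)}$ is $3s$-sparse. ☐

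We divide the run of a node into stages. Let $J=\lceil\log_{3/2}(4\sqrt s/\epsilon)\rceil$. Stage 1 starts at $n=0$. Stage $i$ ends at the first $n$, at or after its start, with $x_i^{(n)}\ge x_i/2$. We then say that $i$ is *captured*. After $JK$ further iterations stage $i+1$ starts or, if $i=s$, the node is *finished*. Only $N^{o(1)}$ iterations before finishing lie outside the stages.

**Lemma 3.** *Assume $\mathcal G$. From the start of stage $i$ on, Lemma 2 applies with $a=x_i$, and $h_n\le(1+8\eta)\lambda a$. Once captured, $i$ is always selected and $b_i^{(n)}\ge a/4$. A node in stage $i$ captures $i$ if $i\in T$ for $K$ consecutive iterations. A finished node satisfies $\|\boldsymbol r^{(n)}\|\le\epsilon\|\boldsymbol x\|$ from then on.*

*Proof.* We show that at the start of stage $i$,

$$|r_j|\le(1+2\eta)a\ \text{ for }i\le j\le s,\qquad |r_j|\le2\eta a\ \text{ otherwise}.\tag{6}$$

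Given (6), Lemma 2 yields $\|\boldsymbol r^{(n)}\|^2\le s(1+7\eta)^2a^2+2s(3\eta a)^2$, which implies the bound on $h_n$. The two claims about capture follow from Lemma 2(c) and (5).

Clearly (6) holds for $i=1$. Suppose that $1,\dots,i$ have been captured and that $\|\boldsymbol r\|_\infty\le2a$ from now on, for some $a\ge x_{i+1}$. After $K$ iterations, (5) bounds $|r_j|$ by $x_j+4\eta a/3$ for $i<j\le s$, and by $4\eta a/3$ otherwise. This is (6) for $i+1$ at the scale $a'=\max\{2a/3,x_{i+1}\}$. By Lemma 2, $\|\boldsymbol r\|_\infty\le2a'$ from then on. After $J$ repetitions the scale is $x_{i+1}$ if $i<s$, and at most $\epsilon\|\boldsymbol x\|/(4\sqrt s)$ if $i=s$. ☐

After the start of stage $i$, with $a=x_i$, equation (2) shows that a calm iteration satisfies

$$f_n\le\max\{h_n,(1-\gamma)f_{n-1}\}+o(a).\tag{7}$$

Only the calm bounds for false indices are needed here. We now find the level at which the false entries settle.

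**Lemma 4.** *Assume $\mathcal G$ and let $a=x_i$. Consider $t$ consecutive calm iterations after the start of stage $i$, the last of which is iteration $n$. Suppose that every false index read in one of them has $|\zeta_j|\le\delta$ in all of them. Then*

$$\max\{f_n,h_{n+1}\}\le(\Lambda+\xi_t+o(1))a,$$

*where $\xi_t\to0$ as $t\to\infty$. This remains true if one false index is exempted from the hypotheses and omitted from $f_n$.*

*Proof.* Consider the state after $t'$ of these iterations, and put $e=2(1-\gamma)^{t'}a+o(a)$. Indices $j<i$ are never dropped, and $x_j\le a$ for $j\ge i$. By (2), the true entries of $\boldsymbol r$ are therefore at most $a+e$ in magnitude, and the false entries in $T$ are at most $e$. The other false entries that are kept lie in $\Gamma$, so there are at most $s$ of them. An exempted index adds only $O(a^2)$ to $\|\boldsymbol r\|^2$.

Hence the next value of $h$ is at most $\lambda\sqrt{a^2+f^2}+O(e)+o(a)$. By (7), the next values of both $h$ and $f$ are at most $F(f)+O(e)+o(a)$, where

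$$F(f)=\max\big\{\lambda\sqrt{a^2+f^2},\ (1-\gamma)f\big\}.$$

This map is an increasing contraction with fixed point $\Lambda a$, and the claim follows. ☐

It remains to describe how a node finds an index by itself. Fix constants $\bar\Lambda>0$ and $z\in(0,1)$ with $(1-z)\bar\Lambda<\gamma$, and put $c=\min\{\gamma-(1-z)\bar\Lambda,\gamma/2\}$. An iteration $n$ of stage $i$ is *primed* if, with $a=x_i$,

$$h_n\le\bar\Lambda a,\qquad (1-\gamma)f_{n-1}\le\max\{h_n,\gamma a/2\},\qquad x_i^{(n-1)}\ge-ca/2.\tag{8}$$

This depends only on the past. A *trial* consists of a primed iteration and the next $K$ iterations of that node. It *succeeds* if the first iteration is calm off $i$ with $\zeta_i^{(n)}\ge z$, and the others are calm. When $|u_i|>s^{-1/4}$, we instead require the first iteration to be calm.

**Lemma 5.** *(a) On $\mathcal G$, any $L$ consecutive calm iterations of a stage include, in their second half, one that satisfies the last two conditions of (8).*

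*(b) On $\mathcal G$, the index $i$ is captured by the end of a successful trial.*

*(c) Let trials be started by a rule that depends only on the past. Suppose that they do not overlap on any node and that the schedule lets them be completed. Fix $\sigma>0$ and $t\ge N^{z^2+\sigma}$. Except with probability $N^{-\omega(1)}$, if $t$ trials are started, then at least $tN^{-z^2-o(1)}$ of them succeed.*

*Proof.* (a) In calm iterations, the negative part of $x_i^{(n)}$ contracts by the factor $1-\gamma$, up to $o(a)$. So the third condition holds throughout the second half. If the second condition always failed there, (7) would drive $f_n$ to $o(a)$, which contradicts its failure.

(b) In the first iteration, $b_i^{(n)}\ge\gamma a+zh_n-ca/2-o(a)$. This also holds when $|u_i|>s^{-1/4}$, since then $h_n=o(a)$. By (7) and (8), $\max\{f_n,h_n\}\le\max\{h_n,\gamma a/2\}+o(a)$. Our choice of $c$ gives $b_i^{(n)}>\max\{f_n,h_n\}$, so $i$ is selected.

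In each later iteration, while the $i$th entry is below $a/2$, it grows by at least $\gamma a/2-o(a)$. By Lemma 2(b) and (7), $\max\{f,h\}$ grows by at most $9\eta\lambda a+o(a)\le\gamma a/4$. Thus $i$ stays selected and reaches $a/2$ within $K$ iterations.

(c) By (3), the requirements of a trial have conditional probabilities at least $N^{-z^2-o(1)},\frac12,\dots,\frac12$, whatever the other nodes do in between. Attach independent coins with these biases to each trial, and generate each batch so that heads forces the corresponding requirement. This does not change the law of the run. The number of successes is then at least a binomial variable, and Chernoff's bound applies. ☐

## IV. Main Results

We begin with the posting rule. It divides the work among the nodes regardless of their speeds.

**Theorem 1.** *In the setting of Section II, use the posting rule on any schedule in which each node sees a posted index after at most $\tau=N^{o(1)}$ of its own iterations. With high probability, only true indices are posted, and at most*

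$$(N^E+P)\,N^{o(1)}$$

*iterations, summed over all nodes, end with $\|\boldsymbol x-\boldsymbol x^{(n)}\|>\epsilon\|\boldsymbol x\|$. On a $\tau$-regular schedule with $\tau$ fixed, every node reaches and keeps accuracy $\epsilon\|\boldsymbol x\|$ within $(N^E/P+1)N^{o(1)}$ rounds. Serial StoIHT does so within $N^{E+o(1)}$ iterations.*

*Proof.* Assume $\mathcal G$. By (G1) and the definition of $R_n$,

$$h_{n-k}\le2\lambda(1-\gamma/2)^{-k}R_n/\sqrt s.$$

Since $1-\gamma\le(1-\gamma/2)^2$, equation (2) and (G2) give $f_n\le\eta R_n/(2\sqrt s)$. So no false index is posted.

Once a node is in stage $i$, Lemma 3 shows that $R_n\le5x_i\sqrt s$ after $O(\log(1/\epsilon))$ further iterations. After capture, $b_i^{(n)}\ge x_i/4$. Hence there is $W=N^{o(1)}$ such that a successful trial for $i$ causes $i$ to be posted within $W$ iterations of that node.

Fix $z\in(1-\mu,1)$. Since $(1-z)\Lambda<\gamma$, we can choose $\bar\Lambda>\Lambda$ with $(1-z)\bar\Lambda<\gamma$. No false index is read, so Lemma 4 applies to every calm stretch. By (G3) and Lemma 5(a), any $L^3$ consecutive iterations of a stage contain a primed one.

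Fix $i$ and a position in the schedule. Start a trial for $i$ at every primed iteration, provided that no trial is running on that node and that the node has at least $W$ more iterations before this position. If $i$ has not been posted by this position, then none of these trials has succeeded. By Lemma 5(c) there are then fewer than $N^{z^2+\sigma}$ of them. A union bound makes this true for all $i$ and all positions.

Therefore the nodes together spend at most $(N^{z^2+\sigma}+P)N^{o(1)}$ iterations in stage $i$ before $i$ is posted. Afterwards each node spends at most $\tau+K$ more, by Lemma 3. Summing over $i$ and letting $z\downarrow1-\mu$ and $\sigma\downarrow0$ bounds the total number of iterations of unfinished nodes, as claimed. The same argument with $T=\emptyset$, and with capture in place of posting, covers serial StoIHT.

On a regular schedule, some node therefore finishes within $(N^E/P+1)N^{o(1)}$ rounds. After $N^{o(1)}$ more rounds it has posted all true indices. Every other node then finishes in $N^{o(1)}$ rounds. ☐

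The same proof applies when $\rho>1$ and $\gamma$ is small. In that case $\mu>1$, any $z>0$ is allowed, and the bounds hold with $E$ replaced by $0$.

Next we treat the tally rule, in which a true index must outvote the false ones.

**Theorem 2.** *In the setting of Section II, let $P=N^{\alpha+o(1)}$ with $0<\alpha<1$, and use the tally rule on a $\tau$-regular schedule with $\tau$ fixed. With high probability, every node reaches and keeps accuracy $\epsilon\|\boldsymbol x\|$ within*

$$N^{E-\min\{\alpha,\kappa_-\}+o(1)}$$

*rounds.*

*Proof.* Assume $\mathcal G$ and put $\alpha'=\min\{\alpha,\kappa_-\}$. Call an iteration *ordinary* if it belongs to some stage $i$, follows at least $L$ iterations of that stage, and has $h_n\ge(1-10\eta)\lambda x_i$. Call every other iteration of an unfinished node *exceptional*.

*Exceptional iterations are rare.* Suppose that $h_n<(1-10\eta)\lambda x_i$ at some point of stage $i$. By Lemma 2(b), $h\le(1-\eta)\lambda x_i$ for the rest of the stage. Take $\bar\Lambda=(1-\eta)\lambda$ and $z=1-(1+\eta)\sqrt\rho$. Then $(1-z)\bar\Lambda<\gamma$, and for small $\gamma$,

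$$z^2\le(1-\sqrt\rho)^2-12(1-\sqrt\rho)\sqrt\gamma\le E-5\gamma .$$

By (G3) and Lemma 5, applied to this node alone, the stage ends within $N^{z^2+o(1)}$ iterations. Thus, with high probability, each node has at most $N^{E-4\gamma}$ exceptional iterations.

*Ordinary iterations give few votes to a false index.* Suppose that a false $j$ is selected in an ordinary iteration of stage $i$, and let $a=x_i$. By (G1), (2) and Lemma 3,

$$(1-10\eta-o(1))\lambda a\le|b_j^{(n)}|\le o(a)+(1+8\eta)\lambda a\sum_k(1-\gamma)^k|\zeta_j^{(n-k)}|.$$

So the sum is at least $1-19\eta$. Since $\sum_k(1-\gamma)^{2k}=1/\kappa$, this has probability at most $N^{-\kappa_-+o(1)}$ by (4). Consequently, with high probability, every false index has at most $N^{\alpha-\alpha'+o(1)}$ votes from ordinary iterations at the end of every round. Finished nodes vote only for true indices.

*A true index collects more votes.* Fix a small $\sigma>0$ and put $M=N^{E-\alpha'+3\sigma}$. Suppose that all nodes have reached stage $i$. We show that all of them capture $i$ within $2M$ rounds.

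Split the rounds into windows of length $W=4\tau L^3$. The sets read during one window contain at most $2sW$ indices in all. By (3) and Chernoff's bound, each false index has $|\zeta_j|>\delta$ in at most $6PWN^{-\delta^2/2}+L^2$ iterations of a window. This holds for all indices and windows at once. So all but $o(P)$ nodes satisfy the hypothesis of Lemma 4 on shared indices throughout the window.

Take $z^2=E+\sigma$ and $\bar\Lambda>\Lambda$ with $(1-z)\bar\Lambda<\gamma$. Start a trial for $i$ whenever possible. As long as fewer than $P/2$ nodes have captured $i$, (G3) and Lemmas 4 and 5(a) show that at least $P/4$ trials start in each window. By Lemma 5, at least $N^{\alpha-\alpha'+\sigma}$ nodes have captured $i$ after $M$ rounds. These nodes vote for $i$ from then on.

Among the next $M$ rounds, some window contains at most

$$\frac{2W}{M}\,PN^{E-4\gamma}\le N^{\alpha-\alpha'}$$

exceptional iterations, where we used $\alpha'\le2\gamma$. After the first $\tau$ rounds of this window, every false index has at most $N^{\alpha-\alpha'+o(1)}$ votes. The weights of the votes differ by a factor of at most $2\tau$. So $\phi_i$ exceeds every false entry of $\boldsymbol\phi$, and $i\in\mathrm{supp}_s(\boldsymbol\phi)$ for the rest of the window. By Lemma 3, every node captures $i$.

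There are $s=N^{o(1)}$ stages. Letting $\sigma\downarrow0$ finishes the proof. ☐

We now turn to lower bounds. As in [9], we consider signals whose nonzero entries are equal in magnitude.

**Theorem 3.** *In the setting of Section II, suppose that all nonzero entries of $\boldsymbol x$ have the same magnitude, and that every shared index was selected earlier by some node. Fix $\sigma>0$.*

*(a) Let $P=N^{\alpha+o(1)}$ with $0\le\alpha<(1-\sqrt\rho)^2$. With high probability, none of the first $N^{E-\sigma}$ iterations of the schedule selects a true index.*

*(b) For any $P$, the same holds for the first $N^{(1-\sqrt\rho)^2-\sigma}$ iterations. This remains true if each iteration may use any positive step size and may replace $\boldsymbol x^{(n-1)}$ by any $2s$-sparse vector supported on previously selected indices, both chosen from the past.*

*Proof.* Let $a$ be the common magnitude, and consider the run up to the first selection of a true index. By (2) and (G1), selecting a true $j$ requires

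$$|\zeta_j^{(n)}|\ge1-\gamma a/h_n-o(1).\tag{9}$$

Since $\|\boldsymbol r\|\ge a\sqrt s$, we have $\gamma a/h_n\le\sqrt\rho$, for any step size and any starting vector allowed in (b). By Lemma 1(a), each iteration selects a true index with conditional probability at most $N^{-(1-\sqrt\rho)^2+o(1)}$. This proves (b).

For (a), the $s$ selected false entries add to the residual, so (G1) gives $h_{n+1}^2\ge(1-o(1))\lambda^2(a^2+h_n^2)$. Iterating,

$$h_n^2\ge(1-\lambda^{2n}-o(1))\Lambda^2a^2.\tag{10}$$

For $n>L$, the right side of (9) is therefore at least $1-\mu-o(1)$. The probability of selecting a true index is at most

$$PL\,N^{-(1-\sqrt\rho)^2+o(1)}+N^{E-\sigma}N^{-E+o(1)}+o(1)=o(1).\qquad ☐$$

For these signals, serial StoIHT thus takes $N^{E+o(1)}$ iterations. Up to factors $N^{o(1)}$, the speedup on regular schedules equals $P$ for the posting rule when $\alpha<(1-\sqrt\rho)^2$, and for the tally rule when $0<\alpha\le\kappa_-$. Since $E=(1-\sqrt\rho)^2+O(\gamma^2)$, part (b) shows that sharing values can gain almost nothing in the exponent over the posting rule.

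Our last result shows that the limit in Theorem 2 is a real feature of the tally.

**Theorem 4.** *In the setting of Section II, suppose that all nonzero entries of $\boldsymbol x$ have the same magnitude, and let $P=N^{\alpha+o(1)}$ with $\kappa<\alpha<(1-\sqrt\rho)^2$. Fix $\sigma>0$ and a sufficiently large constant $\tau$. Let all nodes iterate in every round and refresh their copy of the tally at the end of every $\tau$th round. With high probability, for $N^{E-\kappa-\sigma}$ rounds no true index is shared, and every node has error at least $(1-o(1))\|\boldsymbol x\|$.*

*Proof.* We may assume $\sigma<\alpha-\kappa$. Let $a$ be the common magnitude. Lemma 2 applies from $n_0=0$, and all votes in a round have equal weight.

By Theorem 3(a), with high probability no true index is selected in the first $L$ rounds. So the set $T^*$ read after the first refresh consists of $s$ false indices. We show that every later refresh returns $T^*$, and that no node selects more than $C=\lceil2/\kappa\rceil$ distinct true indices. All estimates are made up to the first failure of one of these claims or of $\mathcal G$.

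*True indices.* Each iteration selects at least $s-C$ false indices and misses at least $s-C$ true ones. So (10) remains valid, and $\|\boldsymbol u\|_\infty=O(s^{-1/2})$. By (9) and Lemma 1, an iteration after the $L$th selects a new true index with conditional probability at most $N^{-E+o(1)}$. It selects two with conditional probability at most $N^{-2E+o(1)}$.

There are at most $N^{2E-\kappa}$ iterations in all, so with high probability two are never selected at once. The probability that a given node selects a new true index in $C$ different rounds is at most $N^{-\kappa C}\le N^{-2}$. Over all nodes there are at most $N^{\alpha-\kappa-\sigma+o(1)}$ such selections. This also bounds the number of votes for any true index.

*False indices outside $T^*$.* Suppose that a false $j$ is selected in $K'+1$ consecutive iterations. Sum the inequality

$$|b_j^{(n)}|\le(1-\gamma)|b_j^{(n-1)}|+h_n|\zeta_j^{(n)}|$$

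over the last $K'$ of them. Here $\lambda a/2\le|b_j^{(n)}|\le3\eta a$ and $h_n\le2\lambda a$. For a large constant $K'$ we get $\sum_n|\zeta_j^{(n)}|\ge\gamma K'/8$, which has probability at most $N^{-4}$ by (4). So with high probability this never happens.

An index $j\notin T^*$ has never been shared. A vote for it therefore requires a selection from the value zero within the last $K'+1$ iterations. By (G1), this needs $|\zeta_j|\ge1-o(1)$. Since $P\le N$, Lemma 1(a) and Chernoff's bound show that $j$ has $N^{o(1)}$ votes.

*Indices in $T^*$.* Fix $j\in T^*$ and a period of $\tau$ rounds in which $T^*$ is used, ending in round $n$. Consider a node whose iterations in this period are all calm off $j$ and satisfy

$$\zeta_j^{(n-k)}\ge z_k:=(1+\sigma)\kappa(1-\gamma)^k,\qquad 0\le k<\tau .$$

We have $\sum_kz_k^2\le(1+\sigma)^2\kappa\le\kappa+\sigma/2$. By (3) and the coin construction of Lemma 5(c), there are at least $N^{\alpha-\kappa-\sigma/2-o(1)}$ such nodes, except with probability $N^{-\omega(1)}$.

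On such a node $j$ is kept throughout the period. By (2) and (10), for large $\tau$,

$$b_j^{(n)}\ge\sum_{k<\tau}(1-\gamma)^kh_{n-k}z_k-3\eta a(1-\gamma)^\tau\ge(1+\sigma/2)\Lambda a .$$

By Lemma 4 with $j$ exempted, every other false entry of $\boldsymbol b^{(n)}$ is at most $(\Lambda+\xi_\tau+o(1))a$, which is smaller. Since $\Gamma^{(n)}$ contains false indices, it contains the largest one, namely $j$.

Thus at each refresh every member of $T^*$ has at least $N^{\alpha-\kappa-\sigma/2-o(1)}$ votes, which is more than any other index has. The refresh returns $T^*$. Every node misses at least $s-C$ true indices, which gives the bound on the error. ☐

## V. Conclusions

For small random batches from a fixed sign matrix, we have shown that sharing supports gives a linear speedup over serial StoIHT, up to factors $N^{o(1)}$. The tally rule of [7] achieves this on up to $N^{\kappa_-}$ nodes. Under bounded delays, herding can limit its speedup to about $N^\kappa$, and the two exponents agree to first order in the step size. The posting rule avoids herding and attains the optimal total work for its step size in the range of Theorem 3(a).

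The results are asymptotic and require a small step size. They assume noiseless measurements, $m\gg s^2\log N$, and randomly drawn batches in place of the fixed partition of the rows used in [7]. It remains open to treat $m=O(s\log N)$, to close the gap between $\kappa_-$ and $\kappa$, and to decide whether the Bayesian rule of [8] also herds.
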